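# Parameter-Efficient Fine-Tuning of State Space Models Without Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Dimension Tuning (SDT) adapts a deep state space model (SSM) by training a few channels and applying LoRA to the linear projections. Its expressivity guarantee is proved for a variant that also prunes the remaining channels, whereas the method in use leaves them frozen. We ask what this omission costs. Consider a generic linear S4 model of width $D$ and depth $L$, a much smaller target of depth $L^\star$, and sequences of length $N$. We show that the required LoRA rank rises from $O(DL^\star/L)$ with pruning to $\Theta(D\min\{1,N/L\})$ without it. Once sequences are longer than the model is deep, a constant fraction of full rank is necessary, even when the target is the identity map. The lower bound extends to ReLU activations and, for unbounded length, to selective (S6) layers. The matching upper bound shows that LoRA alone can represent every invertible causal convolution of length $N$, with all SSM parameters frozen.

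## 1 Introduction

A basic explanation for the efficiency of LoRA (Hu et al., 2022) is that depth compensates for rank. Zeng & Lee (2024) proved that a frozen feedforward network of width $D$ and depth $L$ can be adapted to a target of depth $L^\star$ with updates of rank about $DL^\star/L$. Galim et al. (2025) carried this principle over to SSMs such as S4 (Gu et al., 2022) and S6 (Gu & Dao, 2023). Their method, *Sparse Dimension Tuning and Pruning* (SDT-P), trains about $DL^\star/L$ channels per layer and can set the others to zero.

Their experiments use a simpler method, SDT, which has no pruning step. The reason given is that a pruned dimension can be viewed as one that was trained to zero. This equivalence requires the dimension to be trainable, however, and SDT freezes 99% of the channels in their pretrained experiments. Those channels keep filtering the input. Three questions follow.

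1. *Does the guarantee for SDT-P hold for SDT?*
2. *If not, can additional depth cancel the frozen channels?*
3. *What rank is necessary and sufficient?*

We answer them as follows.

- **A Lower Bound for Pruning-Free Tuning.** Matching any fixed invertible target requires $\Omega(D^2\min\{N,L\})$ parameters (Theorem 1). For $N>L$, SDT with few tuned channels therefore needs LoRA rank $\Omega(D)$ at every depth. This holds for linear and ReLU S4 models (Theorem 2), and there is an analogue for S6 (Theorem 3).
- **A Matching Construction.** LoRA of rank $O(DN/L)$ represents every invertible causal convolution of length $N$, without changing any SSM parameter (Theorem 4).
- **The Cost of Omitting Pruning.** Together these results determine the minimal rank up to an absolute constant (Theorem 5). The sequence length takes the place of the target's depth.

| Setting | LoRA rank | Reference |
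|---|---|---|
| Feedforward | $O(DL^\star/L)$ | Zeng & Lee (2024) |
| S4 with pruning, any $N$ | $O(DL^\star/L)$ | Galim et al. (2025); Proposition 1 |
| S4 without pruning | $\Theta(D\min\{1,N/L\})$ | Theorem 5 |
| S6 without pruning, all lengths | at least $D/32-O(H+r)$ | Theorem 3 |

Here $H$ is the number of states per channel and $r$ is the rank of the step-size projection.

## 2 Related Works

**Expressive Power of Fine-Tuning.** We use the frozen-model and target-model framework of Giannou et al. (2023) and Zeng & Lee (2024). The closest result is Theorem 1 of Galim et al. (2025), whose construction zeroes the unused channels. Chen et al. (2026) determine how many identity-plus-low-rank factors a constant matrix needs, and Conangla Planes (2026) bounds the LoRA rank needed to approximate attention. Bao et al. (2025) compare depth and width in linear SSMs with all parameters trainable. None of these works treats the cost of cancelling frozen filters, and we know of no earlier rank bound for that problem.

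**Geometry of Matrix Products.** Pepin Lehalleur & Rimányi (2024) compute the codimension of the fibers of the multiplication map for constant matrices. We need an estimate for matrix power series. It rests on the dimension bound for invariant flags due to Spaltenstein (1976) and Steinberg (1976). Encoding factorizations by invariant subspaces is classical (Gohberg et al., 1982), and the resulting bound is a form of the semismallness of convolution (Mirković & Vilonen, 2007). Counting dimensions to show that generic matrices resist small updates goes back to matrix rigidity (Valiant, 1977).

## 3 Preliminaries

Throughout, the width $D=2n$ is even. For a power series $F(w)$, we write $F[j]$ for the coefficient of $w^j$.

### 3.1 State Space Models

**Deep S4 Models.** Following Galim et al. (2025), a deep S4 layer computes
$$y_t=\sigma\big(W\cdot \mathrm{S4}_t(x_1,\dots,x_t)+\beta+u\odot x_t\big)$$
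from a zero initial state. The activation $\sigma$ is the identity unless ReLU is specified. Each channel applies a filter
$$s(w)=\sum_{j=1}^H\frac{c_j}{1-a_jw},$$
where $w$ is the unit delay. The discretized parameters $a_j=\overline A_{jj}$ and $c_j=C_j\overline B_j$ are real.

Let $S_l(w)$ be the diagonal matrix of filters in layer $l$, and let $U_l=\operatorname{diag}(u_l)$. On sequences of length $N$, the linear model is an offset plus convolution with the *kernel*
$$G=G_L\cdots G_1 \bmod w^N,\qquad G_l=U_l+W_lS_l(w). \tag{1}$$
This map is invertible exactly when $G[0]$ is.

We call a matrix series $S$ *nondegenerate* if $S[0]$ is invertible and every eigenspace of $S[0]^{-1}S[1]$ has dimension at most $D/4$. For S4, this says that every filter has $s[0]\ne0$ and that at most a quarter of the channels share any one ratio $s[1]/s[0]$. For $D\ge4$, almost all filters satisfy it.

**Deep S6 Models.** For a token $x$, put
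$$b=W_Bx,\qquad c=W_Cx,\qquad \Delta=\operatorname{softplus}(W_\Delta x+\beta_\Delta),\qquad a_{dj}=e^{\Delta_dA_{dj}},$$
where all $A_{dj}<0$ and $W_\Delta$ is a product of $D\times r$ and $r\times D$ factors. The S6 module updates its states by $h_{dj}\leftarrow a_{dj}h_{dj}+\Delta_db_jx_d$ and outputs $\sum_jc_jh_{dj}$ in channel $d$. A deep S6 layer uses this module in place of S4.

### 3.2 Parameter-Efficient Fine-Tuning

A superscript $0$ marks frozen parameters. An *$(R,k)$-update* may make the following changes in every layer:

1. Replace $W_l^0$ by $W_l^0+V_l$ with $\operatorname{rank}V_l\le R$.
2. Change at most $k$ channels. For S4, their filters are arbitrary. For S6, their entries of $A$ may take any negative values, and their columns of $W_B,W_C$ are arbitrary.
3. Change the residual coefficients and biases.

This class contains SDT combined with LoRA. An update *with pruning* may also set any number of further channels to zero. "Almost every" refers to Lebesgue measure.

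## 4 Limitations of Pruning-Free Tuning

### 4.1 Parameter Cost of Additive Updates

**Problem Setting.** Without pruning, an adapted layer has the form $\widehat U_l(w)+W_l^0\widehat S_l(w)$, where $\widehat U_l$ and $\widehat S_l$ are described by few numbers and $\widehat S_l$ is nondegenerate. We bound how few numbers can suffice. They may depend on the frozen weights in any way.

**Theorem 1 (Parameter Cost of Additive Updates).** *Let $\mathbb K\subset\mathbb R$ be a countable field, and let the entries of $W_1^0,\dots,W_L^0$ be algebraically independent over $\mathbb K$, as they are for almost every choice. Let $N\geq2$, and suppose that*
$$(\widehat U_L+W_L^0\widehat S_L)\cdots(\widehat U_1+W_1^0\widehat S_1)\equiv G^\star \pmod{w^N},$$
*where $G^\star[0]$ is invertible and every $\widehat S_l$ is nondegenerate. If the first $N$ coefficients of all $\widehat U_l$, $\widehat S_l$ and $G^\star$ are rational functions over $\mathbb K$ of $p$ real numbers, then*
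$$p\ \ge\ \frac{D^2}{16}\min\{N-1,L\}.$$

Comparing the parameter counts of the update and the target cannot prove this, because the identity target has no parameters. We instead show that the set of weights realizing a given target has large codimension. The estimate must also hold at singular points of that set, since an update is free to move there.

**Lemma 1 (Codimension of a Fiber).** *For $l\le m$, let $G_l(E)=E\Theta_l+\Psi_l$, where $\Theta_l,\Psi_l$ are complex $D\times D$ series with $\Theta_l[0]=I$ and $\Psi_l[0]=0$. Fix invertible matrices $E^\circ=(E_1^\circ,\dots,E_m^\circ)$. Let $\mu_l$ be the largest dimension of an eigenspace of*
$$\Gamma_l=(E_l^\circ)^{-1}G_l(E_l^\circ)[1],$$
*and put $j_l=\max\{\mu_l-n,0\}$. Let $\mathcal Z\subset\mathbb C^{mD^2}$ consist of the tuples whose product $G_m(E_m)\cdots G_1(E_1)$ agrees with that of $E^\circ$ modulo $w^{m+1}$. Every irreducible subvariety of $\mathcal Z$ containing $E^\circ$ has codimension at least*
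$$\tfrac12mn^2-2n\sum_{l}j_l .$$

The proof rescales time and half of the coordinates simultaneously. In the limit every layer becomes a polynomial of degree one, and the problem reduces to counting polynomial factorizations. Proofs for this section are in Sec. A.

### 4.2 Deep S4 Models

**Theorem 2 (Rank Required by SDT on S4).** *Fix nondegenerate frozen filters, a length $N\ge2$, and a target convolution with $G^\star[0]$ invertible. For almost every choice of frozen projections, each $(R,k)$-update that matches the target satisfies*
$$2R+k\Big(1+\frac{2H}{D}\Big)+1\ \ge\ \frac D{16}\cdot\frac{\min\{N-1,L\}}{L}. \tag{2}$$
*The bound has the following extensions.*

1. *If the last projection is fully tuned, it holds with $D/L$ added on the left.*
2. *If the target is an invertible $L^\star$-layer model with $H^\star$ states, chosen after seeing the frozen model, it holds with $L^\star(D+2H^\star+1)/L$ added on the left.*
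3. *It holds for ReLU models, provided the two models agree on a nonempty open set on which the target has an invertible Jacobian.*

For example, take $D=1536$, $H=16$, $k=16$ and $N>L$. Representing the identity then requires $R\ge40$, whatever the depth. With pruning, $R=0$ suffices: prune every channel and set $u_l=\mathbf 1$.

The guarantee of Galim et al. (2025) therefore does not extend to SDT. Its budget is $k=\lceil DL^\star/L\rceil$ and $R=\lceil L/L^\star\rceil$, with the last projection fully tuned. For fixed $H$ and $N>L>16(L^\star+1)$, this budget violates the bound for all large $D$.

Some condition on the filters is necessary. If all channels share one filter and $u_l=0$, the filters commute with the projections, and the feedforward analysis applies.

### 4.3 Deep S6 Models

On the constant input $x,x,\dots$, the derivative of a deep S6 model's output $y_t$ with respect to $x_{t-j}$ converges as $t\to\infty$. These limits are the coefficients of a rational series, the *steady-state kernel* at $x$.

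Call a token *separating* for an S6 module if $b^\top c\ne0$ and the $D$ numbers $\sum_jb_jc_ja_{dj}$ are distinct. For almost all module parameters, every coordinate vector is separating.

**Theorem 3 (Rank Required by SDT on S6).** *Fix frozen S6 modules for which every coordinate vector is separating, and assume $k+2H+r+1\le D/4$. Fix an open set $\mathcal X\subset\mathbb R^D$ and a deep S6 target whose steady-state kernel at some $x\in\mathcal X$ has $G^\star[0]$ and $G^\star(1)$ invertible. For almost every choice of frozen projections, each $(R,k)$-update that matches the target on all finite sequences from $\mathcal X$ satisfies*
$$R\ \ge\ \frac D{32}-2H-\frac r2-2 .$$

The identity is an admissible target, as it is the model with $W=0$ and $u=\mathbf 1$.

> **Finding:** *On long sequences, depth does not compensate for low rank unless the frozen channels are removed.*

## 5 Expressive Power of LoRA on Bounded Sequences

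### 5.1 Tuning Only the Linear Projections

The dependence on $N$ in Theorem 2 has the right order. At the same order of rank, no SSM parameter needs to change.

**Theorem 4 (Expressive Power of LoRA with Frozen Filters).** *Fix frozen filters and residuals with $U_l$, $S_l[0]$ and $S_l[1]$ invertible. Let $R$ be even, with $2\le R\le D$ and*
$$L\ \ge\ 9N\lceil D/R\rceil .$$
*For almost every choice of frozen projections, the following holds. Every invertible causal convolution on length-$N$ sequences, with any offset sequence, is represented exactly after rank-$R$ updates of the projections and updates of the biases.*

The construction makes one layer almost singular on an $R$-dimensional subspace and lets the next layer amplify that subspace. After time is rescaled, the pair acts as a controllable one-step delay of rank $R$. Products of such delays are dense, and a semialgebraic argument turns density into equality. Proofs for this section are in Sec. B.

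### 5.2 The Cost of Omitting Pruning

For comparison, we record a version of the SDT-P guarantee of Galim et al. (2025). Their statement gives the rank as $\lceil L/L^\star\rceil$. The construction rewrites the projection columns of the tuned channels, so we charge rank $k$ for it.

**Proposition 1 (Tuning with Pruning).** *Let $L\ge2L^\star$ and $k=\lceil D/\lfloor L/(2L^\star)\rfloor\rceil$. Consider an $L^\star$-layer S4 target without residual connections, with $H^\star\le H$ states, whose projections have nonzero leading principal minors. Every frozen model matches it at all lengths after a $(k,k)$-update with pruning.*

**Theorem 5 (Minimal Rank Without Pruning).** *Take $k$ as in Proposition 1. Assume $H^\star\le H\le D/2$, $L\le D$ and $\min\{N,L\}\ge384L^\star$. For almost every frozen S4 model and almost every target as above, the least $R$ for which an $(R,k)$-update matches the target on length-$N$ sequences satisfies*
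$$\frac1{64}\,D\min\Big\{1,\frac NL\Big\}\ \le\ R\ \le\ 20\,D\min\Big\{1,\frac NL\Big\}.$$
*With pruning, rank $5DL^\star/L$ suffices for every $N$.*

> **Finding:** *Without pruning, a simple target requires the same order of rank as an arbitrary convolution. The budget is determined by the frozen dynamics that must be cancelled.*

## 6 Discussion

Pruning is what makes the SDT-P guarantee independent of sequence length. Without it, the trade-off between rank and depth persists only while the depth exceeds the length. Our results also refine the view that the state matrix must be tuned. For exact representation by linear S4 models, tuning it is unnecessary once $LR$ is a sufficiently large multiple of $ND$.

**Limitations & Future Works.** Our constants are not sharp. The upper bound is proved for linear S4 models and may use very large weights. The S6 result omits Mamba's gate and convolution.

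Like the guarantees they are compared with, our results concern exact representation, and this restriction matters. Set $u_l=\lambda\mathbf 1$ for $l<L$, $u_L=\lambda^{1-L}\mathbf 1$ and $W_L=0$. The kernel (1) then tends to $I$ as $\lambda\to\infty$, so unbounded residuals can imitate pruning approximately. When Theorem 2 excludes an exact linear solution, compactness gives a positive error for each fixed bound on the parameters. We leave open whether the error stays bounded away from zero when the residuals are frozen and the LoRA weights are unbounded.

## References

- Bao, Z., Yu, P., Jiang, H., and Li, Q. The effect of depth on the expressivity of deep linear state-space models. arXiv:2506.19296, 2025.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Chen, Y., Li, A., Kim, J., and Lavaei, J. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.
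- Conangla Planes, G. How much rank does LoRA need? Rank-error bounds for Transformer attention. arXiv:2608.26052, 2026.
- Galim, K., Kang, W., Zeng, Y., Koo, H. I., and Lee, K. Parameter-efficient fine-tuning of state space models. ICML, 2025. arXiv:2410.09016.
- Giannou, A., Rajput, S., and Papailiopoulos, D. The expressive power of tuning only the normalization layers. COLT, 2023.
- Gohberg, I., Lancaster, P., and Rodman, L. *Matrix Polynomials*. Academic Press, 1982.
- Gu, A. and Dao, T. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- Gu, A., Goel, K., and Ré, C. Efficiently modeling long sequences with structured state spaces. ICLR, 2022.
- Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
- Mirković, I. and Vilonen, K. Geometric Langlands duality and representations of algebraic groups over commutative rings. *Ann. of Math.* 166, 2007.
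- Pepin Lehalleur, S. and Rimányi, R. Geometry of the fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.
- Spaltenstein, N. The fixed point set of a unipotent transformation on the flag manifold. *Indag. Math.* 38, 1976.
- Steinberg, R. On the desingularization of the unipotent variety. *Invent. Math.* 36, 1976.
- Valiant, L. G. Graph-theoretic arguments in low-level complexity. MFCS, 1977.
- Zeng, Y. and Lee, K. The expressive power of low-rank adaptation. ICLR, 2024.

# Appendix

## A Details of Sec. 4: Limitations of Pruning-Free Tuning

Varieties in this section are complex, and all displayed blocks are $n\times n$.

### A.1 Two Auxiliary Lemmas

**Lemma 2 (Generic Off-Diagonal Block).** *If every eigenspace of $\Gamma\in\mathbb C^{D\times D}$ has dimension at most $\mu$, then for generic invertible $T$, the lower-left block of $T^{-1}\Gamma T$ has corank at most $\max\{\mu-n,0\}$.*

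*Proof.* For generic $T$, this block has the largest possible rank. Moreover, the span $\mathcal V$ of the first $n$ columns of $T$ meets every eigenspace in dimension at most $\max\{\mu-n,0\}$. Write $\Gamma$ in this basis, and suppose $\Gamma_{21}$ is singular. Fix a nonzero row vector $f$ with $f\Gamma_{21}=0$, and let $v\in\ker\Gamma_{21}$.

Conjugation by $\begin{pmatrix}I&0\\ \varepsilon Y&I\end{pmatrix}$ changes $\Gamma_{21}$ by $\varepsilon(\Gamma_{22}Y-Y\Gamma_{11})+O(\varepsilon^2)$. The rank cannot increase, so $f(\Gamma_{22}Y-Y\Gamma_{11})v=0$ for every $Y$. Equivalently,
$$v\,(f\Gamma_{22})=(\Gamma_{11}v)\,f.$$
Hence $\Gamma_{11}v=\gamma v$ for a scalar $\gamma$ independent of $v$. Thus $\ker\Gamma_{21}$ lies in the intersection of $\mathcal V$ with one eigenspace of $\Gamma$. ∎

**Lemma 3 (Low-Rank Factorizations).** *Let $F(w)$ be a $D\times D$ matrix polynomial with $\det F\equiv1$. The variety*
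$$\mathcal M=\{(M_1,\dots,M_m):\ \operatorname{rank}M_l\le n,\ (I+wM_m)\cdots(I+wM_1)=F\}$$
*has dimension at most $\frac32mn^2$.*

*Proof.* We first recall the Spaltenstein–Steinberg bound. Let $\tau$ be nilpotent on $\mathbb C^s$, with centralizer of dimension $\zeta$. Let $\mathcal F_\tau$ consist of the flags with successive quotients of dimensions $d_i$ such that $\tau$ maps each member into the next smaller one. Then
$$2\dim\mathcal F_\tau\le\zeta-\sum_id_i^2. \tag{3}$$
To see this, consider triples consisting of two flags of this type and an operator that lowers both. They form the union of the conormal bundles to the finitely many $\mathrm{GL}_s$-orbits on pairs of flags. This union has dimension $s^2-\sum_i d_i^2$. The triples whose operator is conjugate to $\tau$ have dimension $s^2-\zeta+2\dim\mathcal F_\tau$, which gives (3).

For a point of $\mathcal M$, put $\Phi_l(z)=(zI+M_l)\cdots(zI+M_1)$ and $\Phi_0=I$. The polynomial $\Phi_m=z^mF(1/z)$ is fixed and has determinant $z^{mD}$. Let $\mathcal L=\mathbb C[z]^{1\times D}$, and define
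$$\mathcal V=\mathcal L/\mathcal L\Phi_m,\qquad \mathcal V_l=\mathcal L\Phi_l/\mathcal L\Phi_m .$$
The space $\mathcal V$ has dimension $mD$, and multiplication by $z$ is a nilpotent operator $\tau$ on it. As a $\mathbb C[z]$-module, $\mathcal V$ has $D$ generators. An operator commuting with $\tau$ is determined by their images, so $\zeta\le mD^2=4mn^2$.

A monic matrix polynomial is determined by its row module. Hence the chain $\mathcal V_0\supset\dots\supset\mathcal V_m$ determines all $\Phi_l$, and therefore all $M_l$. This gives an injective morphism from $\mathcal M$ to a flag variety.

The quotient $\mathcal V_{l-1}/\mathcal V_l\cong\mathcal L/\mathcal L(zI+M_l)$ has dimension $2n$, and $\tau$ acts on it as $-M_l$. It therefore contains an $n$-dimensional subspace killed by $\tau$. Refine this step of the chain by that subspace and by $n$ one-dimensional steps lowered by $\tau$. Every chain thus comes from a flag in $\mathcal F_\tau$, for one fixed type with $\sum_i d_i^2\ge mn^2$. Now (3) gives $2\dim\mathcal M\le3mn^2$. ∎

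### A.2 Proof of Lemma 1

**Step 1: Change of coordinates.** Choose a generic invertible $Q_0$, and set $Q_l=E_l^\circ Q_{l-1}$. Replace $G_l$ by $Q_l^{-1}G_lQ_{l-1}$, with $Q_l^{-1}E_lQ_{l-1}$ as the new variable. This preserves the form of the layers, makes every $E_l^\circ=I$, and conjugates $\Gamma_l$ by $Q_{l-1}$.

Let $\theta_l$ and $K_l$ be the lower-left blocks of $\Theta_l[1]$ and $\Gamma_l=\Theta_l[1]+\Psi_l[1]$, respectively. By Lemma 2, $K_l$ has corank at most $j_l$.

Suppose the given subvariety has codimension $\delta$. Restrict to the affine subspace
$$E_l=\begin{pmatrix}Y_l&X_l\\0&I\end{pmatrix},\qquad l=1,\dots,m,$$
which has dimension $2mn^2$. By the affine dimension theorem, its intersection with $\mathcal Z$ has local dimension at least $2mn^2-\delta$ at the point $Y_l=I$, $X_l=0$.

**Step 2: Degeneration.** Let $J_\varepsilon=\operatorname{diag}(\varepsilon I,I)$. Substitute $X_l/\varepsilon$ for $X_l$ and $\varepsilon w$ for $w$, and then conjugate every layer by $J_\varepsilon$. The resulting layer is
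$$F_l^\varepsilon=\begin{pmatrix}Y_l&X_l\\0&I\end{pmatrix}J_\varepsilon\Theta_l(\varepsilon w)J_\varepsilon^{-1}+J_\varepsilon\Psi_l(\varepsilon w)J_\varepsilon^{-1}.$$
Conjugation divides only the lower-left block by $\varepsilon$. Hence every coefficient of $F_l^\varepsilon$ is polynomial in $\varepsilon$, and
$$F_l^0=\begin{pmatrix}Y_l&X_l\\0&I\end{pmatrix}+w\begin{pmatrix}X_l\theta_l&0\\K_l&0\end{pmatrix}. \tag{4}$$

Let $\mathcal Z_\varepsilon$ be the set of $(Y,X)$ at which $F_m^\varepsilon\cdots F_1^\varepsilon$ agrees, modulo $w^{m+1}$, with its value at $(I,0)$. These sets are the fibers of an algebraic family over $\varepsilon\in\mathbb C$, and all contain $(I,0)$. For $\varepsilon\ne0$, they are rescalings of the intersection in Step 1. Local fiber dimension is upper semicontinuous on the source, so
$$\dim\mathcal Z_0\ge2mn^2-\delta. \tag{5}$$

**Step 3: Counting the limit.** The factors (4) have degree at most one, so agreement modulo $w^{m+1}$ is equality. On $\mathcal Z_0$ we therefore have
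$$F_m^0\cdots F_1^0=F:=I+w\begin{pmatrix}0&0\\ \sum_lK_l&0\end{pmatrix}.$$
Put $T_0=I$ and $T_l=F_l^0[0]\,T_{l-1}$. Then $T_m=I$, all $T_l$ are invertible, and their last $n$ rows are $(0\ \ I)$. Define
$$M_l=T_l^{-1}F_l^0[1]\,T_{l-1}.$$
We have $\operatorname{rank}M_l\le n$ and $F_l^0=T_l(I+wM_l)T_{l-1}^{-1}$. This defines a morphism from $\mathcal Z_0$ to the variety $\mathcal M$ of Lemma 3.

The last $n$ rows of $M_l$ equal $K_l$ times the first $n$ rows of $T_{l-1}$. Given $M_l$, the matrix $T_{l-1}$ thus lies in an affine space of dimension at most $2nj_l$. The matrices $T_l$ determine $(Y,X)$, so Lemma 3 gives
$$\dim\mathcal Z_0\le\tfrac32mn^2+2n\sum_lj_l .$$
Comparing this with (5) completes the proof. ∎

### A.3 Proof of Theorem 1

Let $m=\min\{N-1,L\}$, and let $\mathbb F$ be the field generated over $\mathbb K$ by the $p$ numbers. The frozen projections satisfy
$$\operatorname{trdeg}_{\mathbb F}(W_1^0,\dots,W_L^0)\ge LD^2-p. \tag{6}$$
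Write each adapted layer as $G_l=E_l^\circ\Theta_l+\Psi_l$, where
$$E_l^\circ=\widehat U_l[0]+W_l^0\widehat S_l[0],\qquad \Theta_l=\widehat S_l[0]^{-1}\widehat S_l,\qquad \Psi_l=\widehat U_l-\widehat U_l[0]\Theta_l .$$
Every $E_l^\circ$ is invertible because $G^\star[0]$ is. Modulo $w^N$, the series $\Theta_l,\Psi_l$ are defined over $\mathbb F$. So is the invertible affine change from $W_l^0$ to $E_l^\circ$.

**Applying Lemma 1.** Let $\mathbb F'\subset\mathbb C$ be the algebraic closure of $\mathbb F(W_l^0:l>m)$. The product of the first $m$ layers is congruent to $(G_L\cdots G_{m+1})^{-1}G^\star$, so its first $N$ coefficients lie in $\mathbb F'$. The smallest $\mathbb F'$-variety containing $(E_1^\circ,\dots,E_m^\circ)$ is therefore contained in $\mathcal Z$. It is irreducible, also over $\mathbb C$, and has codimension at most $p$ by (6). Lemma 1 yields
$$p\ge\tfrac12mn^2-2n\sum_{l\le m}j_l. \tag{7}$$

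**Bounding the correction.** Suppose $j_l\ge1$. Let $\gamma$ be an eigenvalue of $\Gamma_l$ whose eigenspace has dimension $\mu=n+j_l$. Then
$$\big(\widehat U_l[1]-\gamma\widehat U_l[0]\big)+W_l^0\big(\widehat S_l[1]-\gamma\widehat S_l[0]\big)$$
has rank $D-\mu$. By nondegeneracy, $\widehat S_l[1]-\gamma\widehat S_l[0]$ has corank $\nu\le n/2$. Select $D-\nu$ independent columns of that matrix.

On those columns, the displayed expression is a surjective affine function of $W_l^0$, defined over $\mathbb F(\gamma)$. Among $D\times(D-\nu)$ matrices, those of rank at most $D-\mu$ have codimension $\mu(\mu-\nu)$. Allowing one degree of freedom for $\gamma$, and using $1\le j_l\le n$, we obtain
$$D^2-\operatorname{trdeg}_{\mathbb F}W_l^0\ \ge\ (n+j_l)\big(\tfrac n2+j_l\big)-1\ \ge\ 2nj_l .$$
Transcendence degree is subadditive, so (6) implies $2n\sum_lj_l\le p$. Together with (7), this gives $p\ge mn^2/4=mD^2/16$. ∎

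### A.4 Proof of Theorem 2

Let $\mathbb K$ be generated by the frozen filter parameters and the coefficients of $G^\star$. For an $(R,k)$-update with new filters $S_l$, take
$$\widehat S_l=S_l^0,\qquad \widehat U_l=U_l+V_lS_l+W_l^0(S_l-S_l^0).$$
The series $\widehat U_l$ is described by $D$ residual coefficients, $2RD$ entries of the LoRA factors, $2kH$ filter parameters, and the $kD$ entries of $W_l^0$ in the tuned columns. Theorem 1 applies with
$$p=L\big(2RD+k(D+2H)+D\big),$$
and division by $LD$ gives (2).

Fully tuning the last projection adds at most $D^2$ numbers. If the target is chosen afterwards, omit it from $\mathbb K$ and add its $L^\star(D^2+2DH^\star+D)$ kernel parameters to $p$.

For ReLU models, pass to a smaller open set on which all activation patterns are constant. Each layer's Jacobian is then a diagonal $0$–$1$ matrix times the convolution matrix of $G_l$. All these matrices are square, and the total Jacobian is invertible. Hence every diagonal factor is the identity, in both models. Their kernels (1) therefore agree, and the linear case applies. ∎

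### A.5 Proof of Theorem 3

**Linearization.** If the inputs to an S6 module converge to $x$, its states converge to
$$\bar h_{dj}=\frac{\Delta_db_jx_d}{1-a_{dj}},$$
because $0<a_{dj}<1$. By induction, a constant input $x^{(0)}$ makes the output of layer $l$ converge to some $x^{(l)}$.

For fixed $j$, the derivative of a layer's output at time $t$ with respect to its input at time $t-j$ is a continuous function of finitely many recent inputs and states. These derivatives therefore converge. By the chain rule, the steady-state kernel is the product of the series $G_l=U_l+W_lS_l$, where $S_l$ is the kernel of the recurrence linearized at $x^{(l-1)}$.

Let $W_{\rm S6}\in\mathbb R^{(2H+r)\times D}$ stack $W_B$, $W_C$ and the right factor of $W_\Delta$. The variations of $b$, $c$ and $\Delta$ all factor through $W_{\rm S6}$. Differentiating the recurrence thus gives
$$S_l=\Sigma+\Lambda W_{\rm S6},\qquad \Sigma(w)=\operatorname{diag}_d\Big(\Delta_d\sum_j\frac{b_jc_j}{1-a_{dj}w}\Big),$$
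for a $D\times(2H+r)$ series $\Lambda$. The coefficients of $\Sigma$ and $\Lambda$ are rational in the module parameters, $x^{(l-1)}$, the $\Delta_d$, the $D$ softplus derivatives, and the $a_{dj}$.

All these series converge at $w=1$. Differentiating the steady-state equations shows that the Jacobian of $x^{(l-1)}\mapsto x^{(l)}$ is $G_l(1)$.

**Choosing the token.** In an adapted module, call a token *good* if $b^\top c\neq0$ and the numbers $\sum_jb_jc_ja_{dj}$ are distinct over the untuned channels. Let $i$ be an untuned channel. At the coordinate vector $e_i$, these quantities have their frozen values, so $e_i$ is good. By analyticity, the good tokens form an open dense set.

Let $\mathcal O\subset\mathcal X$ be the nonempty open set where $G^\star[0]$ and $G^\star(1)$ are invertible. The two models agree at all lengths, so their steady-state kernels agree on $\mathcal O$. Every $G_l(1)$ is therefore invertible there, and every map $x^{(0)}\mapsto x^{(l)}$ is a local diffeomorphism. We can consequently choose a rational $x^{(0)}\in\mathcal O$ such that $x^{(l-1)}$ is good for layer $l$, for all $l$.

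Let $\mathbb K$ be generated by the frozen S6 parameters and the coefficients of the target's steady-state kernels at all rational tokens. This field is countable and does not depend on the frozen projections or on the update.

**Applying Theorem 1.** Set
$$\widehat S_l=S_l-\Lambda[0]W_{\rm S6},\qquad \widehat U_l=U_l+V_lS_l+W_l^0\Lambda[0]W_{\rm S6}.$$
Then $G_l=\widehat U_l+W_l^0\widehat S_l$, and $\widehat S_l[0]=(b^\top c)\operatorname{diag}(\Delta)$ is invertible. For every $\gamma$, the diagonal matrix $\Sigma[1]-\gamma\Sigma[0]$ has at most $k+1$ zero diagonal entries. Hence $\widehat S_l[1]-\gamma\widehat S_l[0]$ has corank at most $k+1+2H+r\le D/4$, so $\widehat S_l$ is nondegenerate.

Each layer is described by the following numbers:

- $4D$ for $x^{(l-1)}$, $\Delta$, the softplus derivatives and $u_l$;
- $DH$ for the $a_{dj}$, and $3kH\le DH$ for the tuned parameters;
- $2RD$ for LoRA, and $D(2H+r)$ for $W_l^0\Lambda[0]$.

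Theorem 1 with $N=L+1$ gives $2R+4H+r+4\ge D/16$. ∎

## B Details of Sec. 5: Expressive Power of LoRA on Bounded Sequences

All matrices in this section are real unless stated otherwise. In Secs. B.1–B.3, $R$ is even and $q=\lceil D/R\rceil$.

### B.1 Factorizations

**Lemma 4 (Splitting into Low-Rank Factors).**

1. *If $\operatorname{rank}X\le jR$, then $I+wX$ is a product of $j$ factors $I+wX_i$ with $\operatorname{rank}X_i\le R$.*
2. *Products of $m$ factors $I+wM_i$ are dense among matrix polynomials of degree at most $m$ with constant term $I$.*

*Proof.* For the first statement, suppose $\operatorname{rank}X>R$. By the real Schur form, $X$ has an invariant subspace of the even dimension $R$ inside its range. Let $\Pi$ project onto that subspace. Then $(I-\Pi)X\Pi=0$, so
$$I+wX=\big(I+w(I-\Pi)X\big)\big(I+w\Pi X\big).$$
The two coefficients have ranks $\operatorname{rank}X-R$ and $R$. Induction proves the claim.

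For the second statement, reverse the coefficients to obtain a monic polynomial $\Phi(z)$ of degree $m$. After a perturbation, $\det\Phi$ has $mD$ distinct roots $\lambda_i$. Choose complex null vectors $v_i$ compatibly with conjugation. The vectors $(v_i,\lambda_iv_i,\dots,\lambda_i^{m-1}v_i)$ form an eigenbasis of the companion matrix. The equations $\Phi(\lambda_i)v_i=0$ therefore determine $\Phi$ continuously from the $v_i$.

Since $D$ is even, some set of $D$ roots is closed under conjugation. Perturb their null vectors, preserving conjugation symmetry, to make them independent. This perturbs $\Phi$ among real polynomials. Define the real matrix $M$ by $Mv_i=-\lambda_iv_i$ on these vectors. The remainder of $\Phi$ under right division by $zI+M$ is constant and kills all of them, so it vanishes. Apply induction to the quotient. ∎

### B.2 Rescaled Limits

Let $\mathcal A\cong\mathbb R^{ND^2}$ be the algebra of matrix series modulo $w^N$. For a block $\mathcal B$ of consecutive layers, let $\mathcal R_\varepsilon(\mathcal B)$ consist of the series $G(\varepsilon w)$, where $G$ is a kernel obtained from $\mathcal B$ by rank-$R$ updates of its projections. Define
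$$\operatorname{Lim}(\mathcal B)=\{g\in\mathcal A:\operatorname{dist}(g,\mathcal R_\varepsilon(\mathcal B))\to0\text{ as }\varepsilon\downarrow0\}.$$
This set is closed. A product of limits from consecutive blocks is a limit for their union.

Write a layer as
$$G_l=U_l+(E_l-U_l)\Theta_l,\qquad E_l=U_l+W_lS_l[0],\qquad \Theta_l=S_l[0]^{-1}S_l .$$
Rank-$R$ updates of $W_l$ correspond exactly to rank-$R$ updates of $E_l$. We assume that the frozen matrices $E_l^0$ are invertible, which holds for almost every choice of projections.

**Constant Factors.** With $E_l$ held fixed, $G_l(\varepsilon w)\to E_l$. Consider $j$ layers whose frozen matrices $E_l^0$ have product $C_0$. Their limit set contains $BC_0$ whenever $\operatorname{rank}(B-I)\le jR$. Indeed, factor $B$ by Lemma 4 at $w=1$, and conjugate each factor past the frozen matrices into its own layer. In particular, $q$ layers provide every constant matrix.

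**Lemma 5 (A Controllable Delay).** *For any four consecutive layers and any $X$ with $\operatorname{rank}X=\operatorname{rank}X^2=R$, the limit set contains $C(I+wX)$ for some invertible constant matrix $C$.*

*Proof.* Call the third and fourth layers $a$ and $b$, and write $E=E_a^0$ and $E'=E_b^0$. Choose $P\in\mathbb R^{D\times R}$ and $Q\in\mathbb R^{R\times D}$ with $QEP=I$ and $QU_a\Theta_a[1]P$ invertible. A generic pair has these properties after $Q$ is normalized. Put
$$\overline E=E(I-PQE),\qquad Y=E'EP,$$
so that $Q\overline E=0$ and $\overline EP=0$. For an invertible $R\times R$ matrix $Z$, use the rank-$R$ updates
$$E_a=\overline E+\varepsilon EPZQE,\qquad E_b=E'+\varepsilon^{-1}YQ .$$
Expanding the two layers gives
$$\begin{aligned}
G_a(\varepsilon w)&=\overline E+\varepsilon\big(EPZQE+w(\overline E-U_a)\Theta_a[1]\big)+O(\varepsilon^2),\\
G_b(\varepsilon w)&=\varepsilon^{-1}YQ+E'+wYQ\Theta_b[1]+O(\varepsilon).
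\end{aligned}$$
The term of order $\varepsilon^{-1}$ in their product vanishes because $Q\overline E=0$. The product converges to $C_1+wY\rho$, where
$$C_1=E'E(I-PQE+PZQE),\qquad \rho=Q\big(\Theta_b[1]\overline E-U_a\Theta_a[1]\big).$$
The last factor of $C_1$ is the identity on $\ker QE$ and sends $P$ to $PZ$. Thus $C_1$ is invertible and $C_1^{-1}Y=PZ^{-1}$. The limit is therefore
$$C_1(I+wX_Z),\qquad X_Z=PZ^{-1}\rho .$$
Moreover, $\rho P=-QU_a\Theta_a[1]P$ is invertible.

Let $C_0$ be the product of the frozen matrices $E_l^0$ of the first two layers. Factor $X'=C_0XC_0^{-1}$ as $P'\rho'$, with inner dimension $R$. The rank hypothesis makes $\rho'P'$ invertible, so we can choose $Z$ with $Z^{-1}\rho P=\rho'P'$.

Both $X'$ and $X_Z$ have range complementary to kernel. Define an invertible $B$ by requiring that $BP'=P$ and that $B$ map $\ker X'$ onto $\ker X_Z$, fixing their intersection pointwise. Then $X_ZB=BX'$ and $\operatorname{rank}(B-I)\le2R$. The first two layers supply the constant $BC_0$, so the four layers supply
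$$C_1(I+wX_Z)BC_0=C_1BC_0(I+wX). \qquad ∎$$

**Lemma 6 (All Kernels Are Limits).** *Every block of $4qN$ layers has limit set $\mathcal A$.*

*Proof.* Apply Lemma 5 to $q(N-1)$ consecutive groups of four layers. At each step, conjugate the requested matrix by the accumulated constant, using
$$(I+wCXC^{-1})\,C=C\,(I+wX).$$
The remaining layers number at least $q$, and they set the final constant freely.

The matrices allowed in Lemma 5 are dense among those of rank at most $R$. By closedness, the limit set contains every constant times every product of $q(N-1)$ factors $I+wX_i$ with $\operatorname{rank}X_i\le R$. These products are dense in $\mathcal A$ by Lemma 4. ∎

### B.3 Proof of Theorem 4

Leave the projections of the first $N$ layers frozen. Use the next $8qN$ layers as two blocks $\mathcal B_1,\mathcal B_2$ of $4qN$ layers each, and leave any later layers frozen. All frozen layers have invertible kernels. It therefore suffices to realize an arbitrary $G^\star$ with $G^\star[0]$ invertible using the two blocks, and then to correct the offset.

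**From Limits to Equality.** By the Tarski–Seidenberg theorem, the set
$$\mathcal R=\{(g,\varepsilon):\varepsilon>0,\ g\in\mathcal R_\varepsilon(\mathcal B_2)\}$$
is semialgebraic. We use the fact that $\dim(\overline{\mathcal Y}\setminus\mathcal Y)<\dim\mathcal Y$ for every nonempty semialgebraic set $\mathcal Y$ (Bochnak et al., 1998, Sec. 2.8).

The boundary $\mathcal Y$ of $\mathcal R$ within $\mathcal A\times(0,\infty)$ has dimension at most $ND^2$. Its closure therefore meets $\{\varepsilon=0\}$ in dimension less than $ND^2$. Choose an invertible $g\in\mathcal A$ with $(g,0)\notin\overline{\mathcal Y}$.

There are a ball $\mathcal U$ around $g$ and an $\varepsilon_0>0$ such that $\mathcal U\times(0,\varepsilon_0)$ avoids $\mathcal Y$. This connected set meets $\mathcal R$ by Lemma 6, so it is contained in $\mathcal R$.

Lemma 6 also gives $g_\varepsilon\in\mathcal R_\varepsilon(\mathcal B_1)$ with $g_\varepsilon\to g^{-1}G^\star[0]$. Hence $G^\star(\varepsilon w)g_\varepsilon^{-1}\to g$. For sufficiently small $\varepsilon$, this series lies in $\mathcal U\subset\mathcal R_\varepsilon(\mathcal B_2)$. The two blocks then have rescaled product $G^\star(\varepsilon w)$ in $\mathcal A$. Substituting $w/\varepsilon$ for $w$ shows that their kernel is exactly $G^\star$ modulo $w^N$.

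**Offsets.** At the output of layer $N$, the first $N$ biases contribute
$$\frac1{1-w}\sum_{l=1}^NG_N\cdots G_{l+1}\beta_l\pmod{w^N}.$$
This is a linear map between spaces of dimension $ND$, and its determinant is polynomial in the frozen projections.

At $W_l^0=-U_lS_l[0]^{-1}$, we have $G_l=-wU_l\Theta_l[1]+O(w^2)$. The $l$-th term then starts in degree $N-l$, with an invertible coefficient. The map is invertible at this point, and hence for almost every choice of projections. Since the later layers are invertible, these biases can produce any offset at the output. ∎

### B.4 Proofs of Proposition 1 and Theorem 5

*Proof of Proposition 1.* Put $q'=\lfloor L/(2L^\star)\rfloor$, and partition the channels into $q'$ consecutive groups of size at most $k$. A layer assigned to one group tunes that group, overwrites its projection columns, and prunes all other channels. Set its residual coefficient to $0$ on the group and to $1$ elsewhere.

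For each target layer, use $q'$ such layers with identity columns to apply the target filters, one group at a time. Next, let $W^{(i)}$ agree with the target projection $W^\star$ on the first $i$ groups of columns and with $I$ on the others. These matrices are invertible by the assumption on minors, and
$$W^\star=\big((W^{(0)})^{-1}W^{(1)}\big)\cdots\big((W^{(q'-1)})^{-1}W^{(q')}\big).$$
Each factor differs from $I$ in only one group of columns. It is realized by one layer with the constant filter $s=1$. Add the target bias in the last of these $2q'$ layers, and set the other biases to zero. Make every unused layer the identity by pruning it and setting $u=\mathbf 1$. ∎

*Proof of Theorem 5.* Almost every frozen model and target satisfy the hypotheses of Theorems 2 and 4 and Proposition 1. Since $L\le D$, we have
$$k\le4DL^\star/L+1\le5DL^\star/L,$$
which gives the statement with pruning.

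Let $M=\min\{N,L\}$. Using $H\le D/2$ in (2) gives
$$R\ \ge\ \frac DL\Big(\frac{M-1}{32}-5L^\star-\frac12\Big)\ \ge\ \frac DL\Big(\frac M{32}-6L^\star\Big)\ \ge\ \frac{DM}{64L}.$$

For the upper bound, first suppose $9N\le L$. Put $q''=\lfloor L/(9N)\rfloor$ and apply Theorem 4 with
$$R=2\big\lceil D/(2q'')\big\rceil\le18DN/L+2\le20DN/L .$$
If $9N>L$, take $R=D\le9D\min\{1,N/L\}$. A full-rank update can zero the projection columns of every channel pruned in Proposition 1, so that construction applies without pruning. ∎
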